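\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{question}{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Evading Pursuers with Computable Trajectories\\ in Euclidean Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ibragimov, Khoussainov and Pauly gave a computable non-deterministic winning strategy for Man in Rado's \emph{Lion versus Man} game, and asked whether it can be made deterministic. We show that in the $n$-dimensional ball, $n\ge2$, a computable non-deterministic strategy escapes $n-1$ arbitrary lions together with any finite number of lions whose trajectories are computable. All players have the same speed, so $n$ arbitrary lions would catch Man. We also show that, from computable initial positions, Man has a computable deterministic winning strategy against finitely many lions with computable trajectories if and only if $n\ge3$. Here the strategy is required to be defined on the computable trajectories. For one lion we construct a strategy that is defined on all trajectories and beats the computable ones.
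\end{abstract}

\section{Introduction}

\subsection{Background}

In Rado's game, Pursuer (the lion) and Evader (the man) are points that move in a closed disk with speed at most $1$. Pursuer wins if the two points ever coincide. Besicovitch showed that Evader can escape forever, by making straight runs whose lengths have an infinite sum and a finite sum of squares (see \cite{littlewood}). Croft \cite{croft} determined how many pursuers are needed in the $n$-dimensional ball: $n$ of them have a strategy that catches Evader, and $n-1$ do not. A speed advantage changes the picture. Chernous'ko \cite{chernousko} proved that a faster Evader escapes any finite number of pursuers in the plane, and Abrahamsen, Holm, Rotenberg and Wulff-Nilsen \cite{abrahamsen} proved this for countably many.

Ibragimov, Khoussainov and Pauly \cite{ikp} examined Rado's game from the viewpoint of computable analysis. They proved that against one Pursuer in the disk, Evader has a computable non-deterministic winning strategy \cite[Theorem 17]{ikp}. Their strategy is \emph{piecewise-blind}: Evader looks at Pursuer, makes a straight run, and only then looks again. It is non-deterministic because the run may depend on how Pursuer's position is presented to the algorithm. They asked whether a computable deterministic strategy can win.

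If Pursuer may follow any trajectory, a negative answer follows from earlier work of Bollob\'as, Leader and Walters. They showed, using Brouwer's fixed point theorem, that Evader has no continuous winning strategy \cite[Theorem 7]{blw}. Their argument does not apply when Pursuer's controls are required to be computable, as they are in \cite[Section 3.1]{ikp}. Indeed, Orevkov \cite{orevkov} and Baigger \cite{baigger} constructed computable maps of the square with no computable fixed point. Brattka, Le Roux, Miller and Pauly \cite{blmp} classified the problem of finding a fixed point. Kihara \cite{kihara} used Orevkov's construction to show that, when weak K\H{o}nig's lemma fails, every Polish space has dimension at most one.

\subsection{Contributions}

We study the game $\Gamma(n,k,m)$ played in the unit ball of $\R^n$, $n\ge 2$. Evader faces $k$ Pursuers who follow arbitrary trajectories and $m$ Pursuers who follow computable trajectories, where $k+m\ge1$. Everybody has maximal speed $1$. Evader knows which Pursuers are of which kind, but she sees only their positions and is given no programs for them. The theorem of \cite{ikp} concerns $\Gamma(2,1,0)$.

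\medskip\noindent
{\bf 1}. In Section \ref{sec:negative} we prove that in the disk, from computable initial positions, every computable deterministic strategy loses to a single Pursuer who runs along a line segment with a \emph{computable} control (Theorem \ref{thm:disk}). This strengthens the negative answer that follows from \cite{blw}.

\medskip\noindent
{\bf 2}. In Section \ref{sec:shadow} we prove that Evader can follow any straight run as closely as she likes while avoiding finitely many Pursuers with computable trajectories (Theorem \ref{thm:shadow}). We add one Pursuer at a time, as is done for a faster Evader in \cite{chernousko,abrahamsen}. The speed advantage is replaced by a list of guesses at the trajectories of the Pursuers, arranged so that the wrong guesses have a small total cost.

\medskip\noindent
{\bf 3}. Section \ref{sec:ball} contains the main result, Theorem \ref{thm:main}. For computable initial positions it gives the following classification (Corollary \ref{cor:classification}).
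\begin{itemize}
\item Evader has a computable non-deterministic piecewise-blind winning strategy in $\Gamma(n,k,m)$ if and only if $k\le n-1$, whatever $m$ is.
\item Evader has a computable deterministic winning strategy in $\Gamma(n,k,m)$ if and only if $k=0$ and $n\ge3$.
\item For $n\ge3$, a single Pursuer with $X$-computable trajectories defeats every computable deterministic strategy if and only if the oracle $X$ has PA degree.
\end{itemize}
These deterministic strategies need not be defined outside the class of trajectories that they are meant to beat. For one Pursuer with computable trajectories we remove this limitation in Theorem \ref{thm:total}.

\medskip
Our restriction is on the trajectories of the Pursuers, and not on the feedback rules that produce them. This is why there is no conflict with Croft's theorem. If $n$ Pursuers play Croft's strategy against our strategy for $\Gamma(n,0,n)$, then their motion cannot be continued to a tuple of computable trajectories.

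\subsection{Computable trajectories and strategies}

We use the standard notions of computable analysis \cite{weihrauch}. A \emph{representation} of $z\in\R^n$ is a map $\phi:\omega\to\mathbb Q^n$ with $|\phi(i)-z|\le2^{-i}$ for all $i$. A function is \emph{computable} if a machine turns every representation of every point of its domain into a representation of the value. A set is \emph{c.e.\ open} if it is the union of a computably enumerable family of rational open balls.

Let $D$ be the closed unit ball of $\R^n$. A \emph{trajectory} is a $1$-Lipschitz map $[0,\infty)\to D$. A computable initial position and a computable control give a computable trajectory. In $\Gamma(n,k,m)$ we write $p_1,\dots,p_k$ for the arbitrary trajectories, $x_1,\dots,x_m$ for the computable ones, and $y$ for Evader's. No Pursuer starts at $y(0)$.

\begin{definition}\label{def:blind}
A \emph{computable piecewise-blind strategy} is a machine that produces \emph{moves} $(u_i,\Delta_i)$, $i\in\omega$, with $|u_i|\le1$ and $\Delta_i\ge0$. In move $i$, Evader runs with velocity $u_i$ for time $\Delta_i$. The move is computed from representations of $y(0)$ and of the positions of the Pursuers at the beginnings of moves $0,\dots,i$. The strategy \emph{beats} a tuple of trajectories if, for every choice of representations, all moves are defined, $\sum_i\Delta_i=\infty$, and Evader stays in $D$ and never meets a Pursuer.
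\end{definition}

This is the notion of \cite{ikp}, except that we explicitly allow memory of earlier observations and moves of duration zero. Such a strategy is in general \emph{non-deterministic}. We call it \emph{deterministic} on given inputs if the resulting trajectory does not depend on their representations. Our negative results on determinism cover the following larger class.

\begin{definition}\label{def:det}
Fix computable initial positions and a class $\mathcal C$ of tuples of trajectories of the Pursuers. A \emph{computable deterministic strategy on $\mathcal C$} assigns to each $x\in\mathcal C$ a trajectory $F(x)$ starting at $y(0)$, so that
\begin{enumerate}
\item $F(x)(t)$ depends only on the restriction of $x$ to $[0,t]$, and
\item a machine computes $F(x)(t)$ from $t$ and any oracle that approximates the values of $x$ to any requested precision.
\end{enumerate}
It \emph{beats} $x$ if $F(x)$ never meets a Pursuer.
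\end{definition}

A strategy of either kind is \emph{winning} if it beats every tuple allowed in the game. A piecewise-blind strategy that is deterministic on $\mathcal C$ and beats every member of $\mathcal C$ satisfies Definition \ref{def:det}.

An oracle has \emph{PA degree} if it computes a member of every non-empty computably bounded $\Pi^0_1$ class. Computable oracles do not have PA degree, and there is an infinite computable binary tree all of whose paths do (see \cite{soare}). We call a point of $\R^N$ \emph{tame} if it is computable from some oracle that does not have PA degree. Computable functions send tame points to tame points.

\section{Obstructions to determinism}\label{sec:negative}

In this section there is one Pursuer, and the initial positions $x(0)$ and $y(0)$ are computable. For $z\in D$ let
\[
x_z(t)=x(0)+\sin^2\!\big(\pi\min(t,4)/8\big)\,(z-x(0)).
\]
This trajectory runs along a segment with speed at most $\pi/4$ and reaches $z$ at time $4$. Both $x_z$ and its control $\dot x_z$ are computable from $z$.

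\begin{theorem}\label{thm:disk}
Let $n=2$, and let $F$ be a computable deterministic strategy on the computable trajectories. Then there is a computable point $z\in\partial D$ such that $F$ does not beat $x_z$.
\end{theorem}

\begin{proof}
Suppose not. Identify $\R^2$ with $\mathbb C$. For computable $\varphi\in[0,1]$ put $z=e^{2\pi i\varphi}$ and
\[
w_\varphi(t)=x_z(t)-F(x_z)(t),\qquad 0\le t\le4.
\]
This function is $2$-Lipschitz, has no zero, and is computable from $\varphi$. Its initial value does not depend on $\varphi$. Fix an argument of $w_\varphi(0)$, continue it along $w_\varphi$, and let $\Theta(\varphi)$ be the resulting argument of $w_\varphi(4)$. From $\varphi$ we can compute a positive lower bound for $|w_\varphi|$, and hence we can compute $\Theta(\varphi)$.

Since $F(x_z)(4)\in D\setminus\{z\}$, the vector $w_\varphi(4)$ makes an acute angle with $z$. So there is a unique integer $\nu(\varphi)$ with
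\[
|\Theta(\varphi)-2\pi\varphi-2\pi\nu(\varphi)|<\pi/2,
\]
and it is computable from $\varphi$. As $w_0=w_1$, we have $\nu(1)=\nu(0)-1$. Bisection now gives a computable nested sequence of dyadic intervals $[a_l,b_l]$ of length $2^{-l}$ with $\nu(a_l)\ne\nu(b_l)$. Their common point $\varphi^*$ is computable.

Compute $\nu(\varphi^*)$ from a representation whose errors are at most half of what is allowed. The computation reads finitely many terms, and these terms begin a representation of every number close enough to $\varphi^*$. Hence $\nu(a_l)=\nu(\varphi^*)=\nu(b_l)$ for large $l$, a contradiction.
\end{proof}

In higher dimensions we have the following effective form of the argument of \cite{blw}.

\begin{proposition}\label{prop:PA}
Let $X$ have PA degree. No computable deterministic strategy on the $X$-computable trajectories beats all of them.
\end{proposition}

\begin{proof}
Given such a strategy $F$, take a machine that computes $f(z)=F(x_z)(4)$ for all $X$-computable $z\in D$. The representations $\phi$ of points of $D$ with $\phi(l)\in 2^{-l-2}n^{-1}\mathbb Z^n$ for all $l$ form a computably bounded $\Pi^0_1$ class. Those on which the machine gives no output of precision $2^{-i}$ form a $\Pi^0_1$ subclass. The subclass has no $X$-computable member, so it is empty.

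By compactness we can compute from $i$ a number $N$ such that this output always depends only on $\phi(0),\dots,\phi(N)$. Two points at distance at most $2^{-N-1}$ have representations in our class that agree up to $N$. Thus $f$ has a computable modulus of uniform continuity and extends to a computable map $D\to D$. By Brouwer's theorem, the representations of its fixed points form a non-empty $\Pi^0_1$ subclass. So some fixed point $z$ is $X$-computable, and $x_z$ meets Evader at time $4$.
\end{proof}

\section{Shadowing straight runs}\label{sec:shadow}

Our strategies are built from an auxiliary game in which Evader must stay close to a prescribed straight run. She works through a list of guesses at the trajectory of a Pursuer. For each guess she shifts to a parallel run that is safe if the guess is correct. We first construct the guesses and the shifts.

\subsection{Guesses and shelters}

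Fix an integer $e_*\ge2$ such that
\begin{equation}\label{eq:large}
8n^2\,16^n\,e\,4^{-e}<1/2\qquad\text{for all integers }e\ge e_*.
\end{equation}
The next lemma adapts the singular coverings of Kreisel and Lacombe \cite{kl} to trajectories.

\begin{lemma}\label{lem:guess}
There is a computable sequence $(e_j,\lambda_j)_{j\in\omega}$, where the $e_j\ge e_*$ are distinct integers and $\lambda_j:[0,e_j]\to\R^n$ is a $2$-Lipschitz rational polygonal path, with the following property. Put $h_j=2^{-e_j}$. For every computable trajectory $x$ there are infinitely many $j$ such that
\[
|x(t)-\lambda_j(t)|\le h_j^7\qquad\text{for all }t\in[0,e_j].
\]
\end{lemma}

\begin{proof}
Let $(\Phi_e)$ be the standard list of partial computable functions. Enumerate the integers $e\ge e_*$ for which $\Phi_e(e)$ halts with the code of a $2$-Lipschitz rational polygonal path on $[0,e]$, together with these paths.

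Let $x$ be a computable trajectory. Given $e$, put $\eta=2^{-7e}$, compute $x$ within $\eta/4$ at the multiples of $\eta/2$ in $[0,e]$, and interpolate linearly. The result is $2$-Lipschitz and within $\eta$ of $x$. Its code is a total computable function of $e$. This function has infinitely many indices $e\ge e_*$, and each of them is enumerated with a suitable path.
\end{proof}

We call such a $j$ \emph{correct} for $x$. Since the $e_j$ are distinct, $e_j\to\infty$ and $\sum_jh_j\le1/2$. We also put
\[
N_j=8e_jh_j^{-6}.
\]

To make choices deterministically we use Orevkov's retraction. The next lemma is a concrete form of the one-dimensionality phenomenon of \cite{orevkov,kihara}.

\begin{lemma}\label{lem:retract}
For each $N\ge2$ there is a computable map $\rho_N$, defined on a c.e.\ open subset of $\R^N$ that contains all tame points, such that $\rho_N(\xi)$ has at most one non-integer coordinate and belongs to every closed unit lattice cube that contains $\xi$.
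\end{lemma}

\begin{proof}
By \cite{blmp}, from an infinite binary tree one can compute a continuous map $f:[0,1]^2\to[0,1]^2$ such that any fixed point of $f$, together with the tree, computes a path. Hence there is a computable $f$ with no tame fixed point. Rescale $f$ to act on $[1/4,3/4]^2$ and precompose it with the nearest point projection onto that square. So we may assume that $f$ maps $[0,1]^2$ into $[1/4,3/4]^2$.

If $f(\xi)\ne\xi$, let $r(\xi)$ be the point at which the ray from $f(\xi)$ through $\xi$ leaves $[0,1]^2$. The map $r$ is computable and fixes the boundary. With $\mathrm{pr}$ the nearest point projection onto $[0,1]^2$, set
\[
\rho_2(\xi)=\xi+\sum_{a\in\mathbb Z^2}\big(r(\mathrm{pr}(\xi-a))-\mathrm{pr}(\xi-a)\big).
\]
A term vanishes unless $\xi-a\in(0,1)^2$. So $\rho_2$ is computable off the integer translates of the fixed point set of $f$, and it has the required properties.

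For $N>2$ apply $\rho_2$ to all pairs of coordinates, one pair after another. Each application leaves one of the two coordinates an integer, and an integer coordinate is never changed again.
\end{proof}

Let $Q=[0,1]^n$ and $P_j=[-e_j,e_j]^n\times[-1,1]^n$. We call $q\in Q$ a \emph{$j$-shelter} for $(z,v)\in P_j$ if
\begin{equation}\label{eq:shelter}
|z+h_j^2q+tv-\lambda_j(t)|>h_j^6\qquad\text{for all }t\in[0,e_j].
\end{equation}
For $(z,v)\in\R^{2n}\setminus P_j$, a $j$-shelter means a $j$-shelter for the nearest point of $P_j$.

\begin{lemma}\label{lem:shelter}
\leavevmode
\begin{enumerate}
\item[(a)] If $n\ge2$, then from $j$ and a representation of $(z,v)$ one can compute a $j$-shelter for $(z,v)$.
\item[(b)] If $n\ge3$, then there are single-valued functions $q_j$, uniformly computable on uniformly c.e.\ open domains that contain all tame points, such that $q_j(z,v)$ is a $j$-shelter for $(z,v)$.
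\end{enumerate}
\end{lemma}

\begin{proof}
The projection onto $P_j$ is computable, so we consider only $\xi=(z,v)\in P_j$. We drop the index $j$. Put $\theta=h^4$ and
\[
K_\xi=\{h^{-2}(\lambda(t)-tv-z):0\le t\le e\}.
\]
Condition \eqref{eq:shelter} says that $\dist(q,K_\xi)>\theta$. The curve $K_\xi$ has length at most $L=2neh^{-2}$. So it has a \emph{net} of at most $2L/\theta$ points such that every point of the curve is within $\theta$ of the net. By \eqref{eq:large} we have $4n\,16^nL\theta<1/2$.

(a) The closed $\theta$-neighbourhood of $K_\xi$ has volume at most $(2L/\theta)(4\theta)^n\le2\cdot4^nL\theta<1$. So the shelters form a non-empty relatively open subset of $Q$. Since $\dist(q,K_\xi)$ is computable, a search finds a rational shelter.

(b) Choose $q,q'\in Q$ independently and uniformly at random. Consider the points $(1-s)q+sq'$, where $s\in[0,1]$ is a multiple of $\theta/n$. There are at most $2n/\theta$ of them, and every point of the segment $[q,q']$ is within $\theta$ of one of them. Each has a probability density bounded by $2^n$, since one of $s$ and $1-s$ is at least $1/2$. If $\dist([q,q'],K_\xi)\le2\theta$, then one of these points is within $4\theta$ of the net. This has probability at most
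\[
\frac{2n}{\theta}\cdot\frac{2L}{\theta}\cdot2^n(8\theta)^n=4n\,16^nL\theta^{n-2}<\frac12,
\]
because $n\ge3$. By Fubini's theorem there is $q_\xi\in Q$ for which the set
\[
V_\xi=\{q'\in Q:\dist([q_\xi,q'],K_\xi)>2\theta\}
\]
has volume greater than $1/2$.

Divide $P$ into cubical cells of side $1/M$, where $M>n(1+e)h^{-6}$ is an integer. For parameters in the same cell, the corresponding curves have Hausdorff distance less than $\theta$. Choose $q_\xi$ as above for each vertex $\xi$ of this grid. For each edge $\xi\xi'$ the sets $V_\xi$ and $V_{\xi'}$ intersect, so there is $q_{\xi\xi'}\in Q$ with
\[
\dist([q_\xi,q_{\xi\xi'}],K_\xi)>2\theta,\qquad \dist([q_{\xi'},q_{\xi\xi'}],K_{\xi'})>2\theta.
\]
These finitely many strict inequalities are semidecidable and survive small perturbations. A search therefore finds rational points that satisfy all of them.

Define a piecewise linear map $G$ on the union of the edges by sending $\xi\xi'$ onto the broken line $q_\xi\,q_{\xi\xi'}\,q_{\xi'}$, with the midpoint going to $q_{\xi\xi'}$. Every point of this broken line is a shelter for every parameter in every cell that contains the edge. By Lemma \ref{lem:retract}, the point $\rho_{2n}(M\xi)/M$ lies on an edge of a cell that contains $\xi$. So $q_j(\xi)=G(\rho_{2n}(M\xi)/M)$ is as required.
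\end{proof}

\subsection{The auxiliary game}

We need one observation on straight runs. Suppose that at time $t$ Evader is at $y$ and plans to run with velocity $u$, $|u|\le1$, for time $\Delta$. The \emph{margin} of this run against a trajectory $x$ is
\[
\mu=|y+\Delta u-x(t)|-\Delta.
\]
For $0\le s\le\Delta$ the triangle inequality gives
\begin{equation}\label{eq:margin}
|y+su-x(t+s)|\ge|y+\Delta u-x(t)|-(\Delta-s)-s=\mu.
\end{equation}
So if $\mu>0$, Evader avoids $x$ as long as she stays within $\mu/2$ of the planned run.

In the next theorem Evader is not confined to $D$. We will apply it only to runs well inside $D$.

\begin{theorem}\label{thm:shadow}
Let $n\ge2$ and $m\ge0$. There is a machine $T_m$ with the following property. Let $x_1,\dots,x_m$ be computable trajectories, and let Evader be at a point $y_0\notin\{x_1(t_0),\dots,x_m(t_0)\}$ at time $t_0\ge0$. Let $|v|\le1$, $\tau\ge0$ and $\epsilon>0$. On input $(t_0,y_0,v,\tau,\epsilon)$, and observing the Pursuers only between moves, $T_m$ makes finitely many moves of total duration $\tau$ and then stops. During these moves Evader meets none of $x_1,\dots,x_m$, and
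\[
|y(t)-y_0-(t-t_0)v|\le\epsilon.
\]
If $n\ge3$, there is also a deterministic version of $T_m$. It has the same properties for all tame inputs, and the path it produces does not depend on any of the representations.
\end{theorem}

\begin{proof}
We use induction on $m$, and call $\epsilon$ the \emph{tolerance}. The machine $T_0$ makes the single move $(v,\tau)$. Let $m\ge1$, write $x=x_m$, and put
\[
\kappa=\min\Big(\frac12,\frac{\epsilon}{2+\tau}\Big),\qquad \bar v=(1-\kappa)v,\qquad Z(t)=y(t)-t\bar v.
\]

The machine works in rounds $j=0,1,2,\dots$. Round $j$ consists of $N_j+1$ \emph{steps}: one \emph{dash}, followed by $N_j$ \emph{cruising steps}. A step that begins at time $t$ plans a run $(u,\Delta)$ with $\Delta>0$ and with margin $\mu>0$ against $x$. It then calls $T_{m-1}$ against $x_1,\dots,x_{m-1}$ with
\[
\text{velocity }u,\qquad\text{duration }\min(\Delta,\,t_0+\tau-t),\qquad\text{tolerance }\min\Big(\frac\mu2,\frac{\kappa h_j^7}{N_j+1}\Big).
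\]
By the induction hypothesis and \eqref{eq:margin}, the step ends after finitely many moves, and Evader meets none of $x_1,\dots,x_m$ during it. In particular, $d=|y(t)-x(t)|$ is positive at the beginning of every step.

\medskip\noindent
{\bf Cruising steps}. The planned run is $(\bar v,d/4)$. Its margin is at least $d/2$.

\medskip\noindent
{\bf The dash}. Put
\[
w=\frac{y(t)-x(t)}{d},\qquad a=\kappa h_j,\qquad b=\min\Big(h_j^2,\frac{\kappa a}{4\sqrt n}\Big),\qquad z=Z(t)+a(w-\bar v).
\]
Running straight away from $x$ for time $a$ would bring $Z$ to $z$. We compute a $j$-shelter $q$ for $(z,\bar v)$ by Lemma \ref{lem:shelter}(a), and adjust the run so that it brings $Z$ to $z+bq$.

Let $g=a(w-\bar v)+bq$. The map $\psi(s)=|g+s\bar v|$ is a contraction of $\R$ with ratio at most $1-\kappa$. So it has a unique fixed point $\Delta$, which we can compute. Since $\psi(a)=|aw+bq|$, we have $|\psi(a)-a|\le b\sqrt n\le\kappa a/4$. Therefore $|\Delta-a|\le a/4$.

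The planned run is $(u,\Delta)$, where $u=(g+\Delta\bar v)/\Delta$. Then $|u|=1$ and $\Delta(u-\bar v)=g$, so this run brings $Z$ to $z+bq$. Moreover $\Delta u=aw+bq+(\Delta-a)\bar v$, and hence $\ip{\Delta u}{w}\ge a/2>0$. It follows that $|dw+\Delta u|>\Delta$, so the margin is positive.

\medskip\noindent
{\bf Accuracy}. A planned cruising step does not change $Z$. The planned dash changes it by at most $2\Delta\le3\kappa h_j$. The tolerances in round $j$ add up to at most $\kappa h_j^7$. So at all times
\[
|Z(t)-Z(t_0)|\le4\kappa\sum_jh_j\le2\kappa,
\]
and therefore $|y(t)-y_0-(t-t_0)v|\le2\kappa+\kappa\tau\le\epsilon$.

\medskip\noindent
{\bf Termination}. Suppose that no step ends at time $t_0+\tau$. Then every step has its planned duration. The points $z$ used in the dashes satisfy $|z|\le|Z(t_0)|+2$. So by Lemma \ref{lem:guess} we can choose $j$ that is correct for $x$ and so large that in round $j$
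\[
e_j\ge t_0+\tau,\qquad (z,\bar v)\in P_j,\qquad b=h_j^2.
\]
At the beginning $t$ of each cruising step of this round, $Z(t)$ is within $h_j^7$ of $z+h_j^2q$. By \eqref{eq:shelter} and the correctness of $j$,
\[
d\ge|z+h_j^2q+t\bar v-\lambda_j(t)|-2h_j^7>h_j^6/2.
\]
The $N_j$ cruising steps therefore last longer than $N_jh_j^6/8=e_j\ge t_0+\tau$. This is a contradiction.

The machine must also recognise that the time is up. After its $s$th step it compares, at precision $2^{-s}$, the planned duration of each step so far with the time that remained when that step began. It stops once it has verified that some planned duration was strictly larger. In that case the time $t_0+\tau$ has been reached. Conversely, once this time is reached, the next step has a positive planned duration and no remaining time, and this is eventually verified. The steps made in the meantime have duration zero.

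\medskip\noindent
{\bf The deterministic version}. Let $n\ge3$. Use the shelters $q_j(z,\bar v)$ of Lemma \ref{lem:shelter}(b) and the deterministic version of $T_{m-1}$. Suppose that the input is computable from an oracle $X$ that does not have PA degree. By induction on the steps, all times, positions, planned runs and tolerances are independent of the representations and are $X$-computable. So $q_j$ and $T_{m-1}$ are applied only to tame inputs. Only the number of final steps of duration zero can depend on the representations, and these steps do not affect the path.
\end{proof}

\section{Evasion in a ball}\label{sec:ball}

We now combine Theorem \ref{thm:shadow} with the strategy of Besicovitch and Croft. That strategy plans straight runs that are safe against the arbitrary Pursuers. The machine $T_m$ carries them out while avoiding the computable ones.

\begin{theorem}\label{thm:main}
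Let $n\ge2$ and $m\ge0$.
\begin{enumerate}
\item[(a)] If $k\le n-1$, then Evader has a computable non-deterministic piecewise-blind strategy that wins $\Gamma(n,k,m)$ from every initial position.
\item[(b)] If $n\ge3$ and $k\le n-2$, then Evader has a computable piecewise-blind strategy in $\Gamma(n,k,m)$ that is deterministic and beats the Pursuers whenever $y(0),p_1,\dots,p_k$ are computable from a single oracle that does not have PA degree.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d$ be the minimum of $1$ and the initial distance from Evader to the nearest Pursuer, and put $R=d/4$. Evader begins with the move $(-y(0),R)$, during which nobody can reach her. She arrives at $c=(1-R)y(0)$. The ball of radius $R$ about $c$ lies in $D$.

She then plays stages $i=1,2,\dots$ of duration $\tau_i=R/(4i)$. At the beginning of stage $i$ let $y,p_1,\dots,p_k$ denote the current positions, and put
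\[
d_l=|p_l-y|,\qquad \alpha=\min(\tau_i,d_1^2,\dots,d_k^2).
\]
Evader chooses a unit vector $u$ such that
\begin{equation}\label{eq:direction}
\ip{u}{y-c}<\alpha,\qquad \ip{u}{p_l-y}<\alpha\quad(1\le l\le k).
\end{equation}
As $k\le n-1$, some unit vector is orthogonal to all the $p_l-y$, and either it or its negative satisfies \eqref{eq:direction}. The inequalities are strict, so a search through a dense computable sequence of unit vectors finds a solution. By \eqref{eq:direction},
\[
|y+\tau_iu-p_l|^2>\tau_i^2+d_l^2-2\tau_i\alpha>\tau_i^2.
\]
So the run $(u,\tau_i)$ has a positive margin $\mu_l$ against each $p_l$. Evader calls $T_m$ with velocity $u$, duration $\tau_i$ and tolerance
\[
\epsilon_i=\min(\tau_i^2/3,\ \mu_1/2,\dots,\mu_k/2).
\]
We verify the strategy in three steps.

\medskip\noindent
{\bf Step 1}. Evader is never caught. By Theorem \ref{thm:shadow}, each stage consists of finitely many moves and avoids $x_1,\dots,x_m$. By \eqref{eq:margin} it avoids $p_1,\dots,p_k$. Since $\sum_i\tau_i=\infty$, the stages cover all times after $R$.

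\medskip\noindent
{\bf Step 2}. Evader stays in $D$. Suppose that $|y-c|^2\le4\sum_{l<i}\tau_l^2$ at the beginning of stage $i$. Note that $4\sum_{l\ge1}\tau_l^2=\pi^2R^2/24<R^2$. For $0\le s\le\tau_i$, condition \eqref{eq:direction} gives
\[
|y+su-c|^2\le|y-c|^2+3\tau_i^2<R^2.
\]
A deviation of at most $\epsilon_i$ increases this squared distance by at most $3\epsilon_i\le\tau_i^2$. So throughout stage $i$ the squared distance from Evader to $c$ is at most $4\sum_{l\le i}\tau_l^2<R^2$. This proves (a).

\medskip\noindent
{\bf Step 3}. For (b) we use the deterministic version of $T_m$. It remains to solve \eqref{eq:direction} by a single-valued computable function on tame inputs. Then, by induction on the stages, all the data are independent of the representations and computable from the given oracle.

Let $\beta=\alpha/n$ and $o=(1/2,1/2)$. Given a vector $a$ and an orthonormal pair $b,b'$, put
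\[
\xi=\beta^{-1}(\ip ab,\ip a{b'}),\qquad \zeta=\rho_2(\xi+o)-o.
\]
By Lemma \ref{lem:retract}, $\zeta\ne0$ and $|\zeta-\xi|\le\sqrt2$. Replace the pair by the orthonormal pair
\[
\frac{\zeta_1b+\zeta_2b'}{|\zeta|},\qquad\frac{-\zeta_2b+\zeta_1b'}{|\zeta|}.
\]
The inner product of $a$ with the second vector equals $\beta\ip{\xi-\zeta}{(-\zeta_2,\zeta_1)}/|\zeta|$, so its absolute value is at most $\sqrt2\beta$.

Given an orthonormal list $b_1,\dots,b_r$ with $r\ge2$, apply this operation to $(b_1,b_2),\dots,(b_1,b_r)$ in turn, always with the updated $b_1$. Then discard $b_1$. We obtain $r-1$ orthonormal vectors in the original span, and every unit vector $u$ in their span satisfies $|\ip au|\le\sqrt{2(n-1)}\,\beta<\alpha$.

Starting from the standard basis, do this successively for $a=y-c,\ p_1-y,\dots,p_k-y$. Since $k+1\le n-1$, at least one vector remains. The first remaining vector satisfies \eqref{eq:direction}.
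\end{proof}

\begin{corollary}\label{cor:classification}
Let $n\ge2$ and $k+m\ge1$, and fix computable initial positions.
\begin{enumerate}
\item Evader has a computable non-deterministic piecewise-blind winning strategy in $\Gamma(n,k,m)$ if and only if $k\le n-1$.
\item Evader has a computable deterministic winning strategy in $\Gamma(n,k,m)$ if and only if $k=0$ and $n\ge3$.
\item Against one Pursuer, some computable deterministic strategy on the $X$-computable trajectories beats all of them if and only if $n\ge3$ and $X$ does not have PA degree.
\end{enumerate}
\end{corollary}

\begin{proof}
All the strategies come from Theorem \ref{thm:main}. For the third item use part (b) with $k=1$ and $m=0$.

If $k\ge n$, play Croft's strategy \cite{croft} move by move against a given piecewise-blind strategy, as in \cite[Section 2]{blw}. Either Evader is caught, or some move is undefined or illegal, or the durations have a finite sum. In each case she does not beat the resulting trajectories, however they are continued.

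The remaining implications follow from Theorem \ref{thm:disk} and Proposition \ref{prop:PA}, with all Pursuers but one standing still.
\end{proof}

\subsection{Making the strategy total}

The strategy of Theorem \ref{thm:main}(b) may be undefined on some trajectories, whereas the strategies in \cite{blw} are defined on all of them. We show that for $n\ge3$ the capturing trajectories given by Brouwer's theorem can all be non-computable even for such a strategy. The strategy below is not piecewise-blind. Evader follows a contracted copy of Pursuer's trajectory; a similar contraction is used for Pursuer in \cite[Theorem 13]{ikp}.

\begin{theorem}\label{thm:total}
Let $n\ge3$, and fix computable initial positions for Evader and one Pursuer. There is a computable deterministic strategy on the class of all trajectories that beats every computable trajectory.
\end{theorem}

\begin{proof}
Evader makes the first move of Theorem \ref{thm:main}, reaching the centre of a ball of radius $R$ inside $D$. Increase $e_*$ so that
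\[
(1+\sqrt n)\sum_jh_j<R\qquad\text{and}\qquad 2\sqrt n\,h_j\le2^{-12}\ \text{ for all }j.
\]
The domains in Lemma \ref{lem:shelter}(b) are uniformly c.e.\ open. So there are uniformly computable functions $g_j:\R^n\to[0,1/2]$ such that $g_j(z)>0$ exactly when $q_j(z,0)$ is defined.

\medskip\noindent
{\bf The strategy}. Evader keeps an \emph{anchor} $c$, a \emph{weight} $\delta\in[0,1]$ and a \emph{counter} $\sigma$. Her position is
\[
y=x+\delta(c-x).
\]
After the first move, $c$ is her position, $\delta=1$ and $\sigma=0$. Let $s_0=1$ and $s_{j+1}=s_j+5+N_j$. We mark the following intervals of counter values:
\[
A_j=[s_j,s_j+1],\qquad B_j=[s_j+2,s_j+3],\qquad C_j=[s_j+4,s_j+5].
\]
Evader repeats the following \emph{cycle}, where $d=|c-x|$ at its beginning.

\begin{enumerate}
\item \emph{Waiting}. For time $d/4$ the anchor is fixed. Let $r(t)$ be the least value of $|c-x|$ since the cycle began. The counter exceeds its value at the beginning of the cycle by $(d-r(t))/d$, which is at most $1/4$. The weight is constant except while $\sigma\in B_j$. On $B_j$ it decreases linearly in $\sigma$ from its value $\delta_j$ at the left endpoint to $g_j(z_j)\delta_j$ at the right endpoint. Here $z_j$ is the position of the anchor while $\sigma\in B_j$.
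\item \emph{Acting}. Let $I$ be the interval that the counter crossed while waiting. If $I\cap A_j$ has length $\ell>0$, the anchor jumps by $\ell h_j$ directly away from $x$, and $\delta$ is reduced so that $y$ does not change. If $I\cap C_j$ has length $\ell>0$, the anchor moves with velocity $q_j(z_j,0)/\sqrt n$ for time $\sqrt n\,\ell h_j^2$, while $\delta$ and $\sigma$ stay fixed.
\end{enumerate}

The marked intervals are at least $1$ apart, so a cycle meets at most one of them. If $\delta$ becomes $0$, or if the cycles accumulate at a finite time, Evader uses $y=x$ from then on. In particular, $q_j(z_j,0)$ is needed only when it is defined. The anchor travels less than $R$ in total, so $c$ and $y$ stay in $D$. The strategy clearly does not look ahead.

\medskip\noindent
{\bf Step 1}. The strategy is defined at all times. A wait that increases $\sigma$ by $\gamma\le1/4$ multiplies $|c-x|$ by a factor of at least $1-\gamma\ge4^{-\gamma}$. From the first cycle that overlaps $A_j$ to the last that overlaps $C_j$, the counter increases by at most $11/2$. The jumps for $A_j$ add $h_j$ to $|c-x|$ in total. The actions for $C_j$ subtract at most $2\sqrt n\,h_j^2$ in total. So during the cycles that overlap $C_j$ we have
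\[
|c-x|\ge2^{-11}h_j-2\sqrt n\,h_j^2\ge2^{-12}h_j.
\]
In all other cycles only waiting can decrease $|c-x|$. Thus $c\ne x$ in every cycle. Moreover, if $\sigma$ stays bounded, then $|c-x|$ stays bounded away from $0$, and so do the durations of the cycles. Hence the cycles can accumulate only if $\sigma\to\infty$. In that case $\delta\to0$, because $\delta$ never increases and $g_j\le1/2$. So the switch to $y=x$ is continuous.

\medskip\noindent
{\bf Step 2}. Evader's speed is at most $1$. While the anchor moves, $y$ is a fixed convex combination of two $1$-Lipschitz paths. While waiting, put $w=(c-x)/|c-x|$. At almost every time either $\dot r=0$, or $r=|c-x|$ and $\dot r=-\ip{\dot x}w$. Since $\dot\sigma=-\dot r/d$, $r\le d$ and $0\le-\dot\delta\le\dot\sigma$, in both cases
\[
\dot y=(1-\delta)\dot x+\dot\delta\,(c-x)=(1-\delta)\dot x-\beta\ip{\dot x}{w}w
\]
for some $\beta\in[0,1]$. The right side is a symmetric linear map applied to $\dot x$. Its eigenvalues $1-\delta$ and $1-\delta-\beta$ lie in $[-1,1]$. So $|\dot y|\le1$.

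\medskip\noindent
{\bf Step 3}. The strategy is computable. To find $y(t)$ within $3\epsilon$, we simulate the cycles in order. Before each cycle we approximate $\delta$ within $\epsilon/4$, and so verify either $\delta<\epsilon$ or $\delta>\epsilon/4$. In the first case we stop, since from then on $y$ is within $2\epsilon$ of $x$.

In the second case we can compute the next cycle. Indeed, an approximation of $\sigma$ gives a rational interval of length $1/2$ that contains all counter values of the cycle. It meets at most one marked interval, and all earlier marked intervals have already been completed. We apply the rule for that interval. The rule depends computably on the length of the overlap, and does nothing when the length is $0$. If the interval is $C_j$, then $B_j$ has been completed, so $\delta>0$ guarantees that $q_j(z_j,0)$ is defined.

We also stop once an approximation of the elapsed time shows that it exceeds $t$. By Step 1 the simulation stops after finitely many cycles.

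\medskip\noindent
{\bf Step 4}. The strategy beats every computable $x$. For such $x$ each $z_j$ that occurs is computable, so $g_j(z_j)>0$. Thus $\delta>0$ and $c\ne x$ in every cycle, and so $y\ne x$ in every cycle.

Suppose that the cycles accumulate at a time $t^*$. Then $\sigma\to\infty$. Choose $j$ correct for $x$ with $e_j\ge t^*$. Between $C_j$ and $A_{j+1}$, at least $N_j$ cycles begin with the anchor at $z_j+h_j^2q_j(z_j,0)$. Since $(z_j,0)\in P_j$, condition \eqref{eq:shelter} shows that each of them has $d>h_j^6-h_j^7>h_j^6/2$. Together they last longer than $N_jh_j^6/8=e_j\ge t^*$, a contradiction.
\end{proof}

\subsection{Many Pursuers: which oracles do they need?}

Corollary \ref{cor:classification} identifies the oracles that one Pursuer needs against deterministic strategies. For many Pursuers against non-deterministic strategies we know less.

The proof of Theorem \ref{thm:main}(a) uses the computability of $x_1,\dots,x_m$ only through Lemma \ref{lem:guess}. Suppose that a trajectory has only finitely many correct guesses. Then the code of its $e$th approximation differs from $\Phi_e(e)$ for all large $e$. So every oracle that computes the trajectory computes a diagonally non-computable function. Theorem \ref{thm:main}(a) therefore remains true if each $x_l$ is computable from an oracle that computes no such function. We do not know whether it extends to all oracles that do not have PA degree.

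\begin{question}
For which oracles $X$ does Evader have a computable piecewise-blind strategy in the disk that beats every pair of $X$-computable trajectories?
\end{question}

\end{document}
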